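# Robust Tensor Factor Analysis along the Solution Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iterative projection algorithms that fit a factor model to tensors of order $K\ge2$. The errors are independent and possibly asymmetric, with tail index $\alpha>1$, and all dimensions are comparable. We locate the boundary of consistency for the iterates and for the global minimiser of the loss, and find that the two differ. With strong factors, the least squares and Huber minimisers break down at $\alpha=2$ and $\alpha=2-1/(K+1)$. From a diffuse starting value, the corresponding iterates break down only at $\alpha=1+1/K$ and $\alpha=1+1/(2K)$. We obtain the boundaries for weak factors too. Above them the iterates converge geometrically, without sample splitting. With a logarithmic loss they attain the minimax rate for every $\alpha>1$, down to the information-theoretic boundary of factor strength.

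**Keywords:** Tensor data; Factor model; Infinite variance; Huber loss; Iterative projection.

## 1. Introduction

The object of this paper is the model

$$
\mathcal X_t=\theta\,\mathcal F_t\times_{k=1}^K A_k+\mathcal E_t,\qquad 1\le t\le T. \tag{1.1}
$$

Here $\mathcal X_t$ is a $p_1\times\dots\times p_K$ tensor with $K\ge2$, $A_k$ is a $p_k\times r_k$ loading matrix, $\mathcal F_t$ contains the factors and $\mathcal E_t$ the errors. The number $\theta\in(0,1]$ measures factor strength, and $\theta=1$ corresponds to strong factors.

Model (1.1) is usually fitted by projecting the data on the current loadings of all modes but one, and updating the remaining mode by principal components. Zhang and Xia (2018) and Han et al. (2020) analyse such iterations under Gaussian errors. Barigozzi et al. (2022) analyse one step under fourth-order moment conditions.

For heavy tails, Barigozzi, He, Li and Trapani (2023, henceforth BHLT) apply the Huber loss to the norm of each period's residual, extending He et al. (2021). This gives a weighted version of the iteration. Their theory assumes finite variance and strong factors, and it concerns the minimiser of the loss. They leave open the behaviour of the iterates, which they call the solution path.

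The closest result on iterates under heavy tails is due to Auddy and Yuan (2021). Their analysis of power iteration needs the signal to dominate the spectral norm of the error tensor, and hence its largest entry. They question whether the plain iteration can work with fewer than four moments, and use sample splitting in that case. Other approaches change the method, by entrywise truncation (Barigozzi et al., 2024), entrywise losses (He et al., 2023; Shen and Xia, 2023) or aggregation over blocks (Cen et al., 2026). Entrywise losses can be faster than our procedures when the errors are symmetric. We assume only that the errors have mean zero.

### 1.1 Contributions and paper organization

We show that the solution path can be consistent, and rate optimal, when the estimator it is designed to compute is inconsistent. With strong factors, the critical tail indices are as follows. Consistency holds above each value and fails below it.

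| | Quadratic loss | Huber loss | Logarithmic loss |
|---|---|---|---|
| Path from mode-wise principal components (one factor) | $2$ | $2$ | $2$ |
| Global minimiser | $2$ | $2-\frac1{K+1}$ | $2-\frac2{K+1}$ |
| Path from a diffuse start | $1+\frac1K$ | $1+\frac1{2K}$ | every $\alpha>1$ works |

Thus least squares iterations survive infinite variance, and they tolerate heavier tails than the Huber minimiser. On the other hand, the customary starting value removes the benefit of the Huber loss for consistency.

The reason is the following. Suppose that all dimensions are of order $d$. Loadings concentrated on the coordinates of an outlier fit it exactly, so the minimiser is exposed to its full size. An update sees the outlier only after averaging over $K-1$ modes, which reduces it by $d^{(K-1)/2}$ relative to the signal. The main task is to prove that the iterates never begin to concentrate, although they and their weights reuse the same data.

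The proof draws on three existing ideas:

- the incoherent tensor norm of Yuan and Zhang (2017);
- the separation of light and heavy terms of Friedman, Kahn and Szemerédi (1989);
- leave-one-out sequences, as in Abbe et al. (2020), Ma et al. (2020) and, for tensors with light-tailed errors, Agterberg and Zhang (2022).

That outliers localise the leading eigenvectors of a matrix is classical (Auffinger et al., 2009).

Section 2 defines the procedures, Section 3 states the results and Section 4 concludes. Lemmas are in Appendix A and the main proofs in Appendix B.

### 1.2 Notation

Let $p=\prod_kp_k$, $p_{-k}=p/p_k$ and $n=Tp$. The mode-$k$ unfoldings of $\mathcal X_t,\mathcal F_t,\mathcal E_t$ are $X_{k,t},F_{k,t},E_{k,t}$. We treat time as mode $K+1$ of the array $\mathcal E$ of all errors. The *slice* $(l,i)$ consists of the entries whose $l$th index is $i$.

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $P_C$ is the projector on the columns of $C$. We write $x\lesssim y$ for $x\le cy$, and $x\preceq y$ for $x\le(\log d)^cy$. In both cases $c$ is a constant and $d$ is large.

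## 2. Methodology

### 2.1 Loss functions

A *state* is a list $\mathbf C=(C_1,\dots,C_K)$ with $C_k^\top C_k=p_kI_{r_k}$. The true state is $\mathbf A$. Put $\Pi_{\mathbf C}\mathcal X=\mathcal X\times_{k=1}^KP_{C_k}$ and

$$
\operatorname{dist}(C_k,C_k')=\min_{O\text{ orthogonal}}\|C_k-C_k'O\|_F .
$$

The distance between two states is the maximum of these distances over $k$. It is not normalised, so consistency means $\operatorname{dist}(\widehat{\mathbf A},\mathbf A)=o_P(\sqrt d)$.

For a threshold $\tau>0$ and $\beta\in\{0,1,2\}$, let

$$
w(x)=\min\{1,\tau/x\}^{2-\beta},\qquad \phi(v)=\int_0^vw(\sqrt u)\,du,\qquad 
L(\mathbf C)=\sum_{t=1}^T\phi\big(\|\mathcal X_t-\Pi_{\mathbf C}\mathcal X_t\|_F^2\big).
$$

For $\beta=2$ and $\beta=1$, $L$ is the quadratic and the Huber criterion of BHLT, up to scaling and with the factors concentrated out. For $\beta=0$ the loss grows logarithmically.

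### 2.2 The solution path

Write $B_{\mathbf C}=\otimes_{l\ne k}C_l$ when the mode $k$ is clear from the context. The *update* of mode $k$ has two steps.

1. Compute the weights $\omega_t=w(\|\mathcal X_t-\Pi_{\mathbf C}\mathcal X_t\|_F)$.
2. Replace $C_k$ by $\sqrt{p_k}$ times the $r_k$ leading eigenvectors of $\sum_t\omega_tX_{k,t}B_{\mathbf C}B_{\mathbf C}^\top X_{k,t}^\top$.

A *sweep* updates modes $1,\dots,K$ in turn, and $\widehat{\mathbf A}^{(s)}$ is the state after $s$ sweeps. For $\beta=2$ and $\beta=1$, these are Algorithms 1 and 2 of BHLT.

### 2.3 Starting values

BHLT start from mode-wise principal components, that is, from the leading eigenvectors of $\sum_tX_{k,t}X_{k,t}^\top$. We call this the initial estimator (IE). We also consider the following starting values.

**Definition 2.1.** A state $\mathbf C$ is *diffuse* if it is independent of $\mathcal E$ and, with probability tending to one, the following holds for each $k$. All rows of $C_k$ have norm at most $(\log d)^2$, and all singular values of $A_k^\top C_k/p_k$ are at least a constant $c_0>0$.

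Cross-sectional averages (Pesaran, 2006) are diffuse in a one-factor model whose loadings have means bounded away from zero. Diversified weights (Fan and Liao, 2022) are a more general example. Theorem 3.4 gives a data-based construction for strong factors.

## 3. Assumptions and rates of convergence

### 3.1 Assumptions

The order $K$ and the ranks $r_k$ are fixed and known, and $d\to\infty$.

**Assumption 1.** (i) $T,p_1,\dots,p_K\in[c_0d,d]$. (ii) The entries of $A_k$ and $\mathcal F_t$ are nonrandom and uniformly bounded, and $A_k^\top A_k=p_kI$. (iii) The eigenvalues of $\Sigma_k=T^{-1}\sum_tF_{k,t}F_{k,t}^\top$ are at least $c_0$.

**Assumption 2.** The errors are independent with mean zero. For some $\alpha>1$, each satisfies $P(|e|>x)\le c_1x^{-\alpha}$ for all $x>0$. If $\alpha=2$, also $Ee^2\le c_1$.

The errors need not be symmetric or identically distributed. Our results involve three scales:

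$$
b=p^{1/\min(\alpha,2)},\qquad M=n^{1/\alpha},\qquad \nu=b\,\max\{1,M/b\}^{\beta/2}.
$$

They are the orders of a typical $\|\mathcal E_t\|_F$, of the largest error, and of the largest $\sqrt{w(\|\mathcal E_t\|_F)}\,\|\mathcal E_t\|_F$.

**Assumption 3.** With probability tending to one, $c_0b\le\tau\le b/c_0$.

So $\tau$ has the order of a typical residual norm, which is what the median rule of BHLT targets. It may depend on the data in any way. The next assumption is used only for converse statements.

**Assumption 4.** The errors are identically distributed, $x^\alpha P(|e|>x)$ has a positive limit as $x\to\infty$, and $\alpha\in(1,2+2/K)\setminus\{2\}$.

Under Assumption 4, $M/b$ grows like a positive power of $d$. If $\alpha\ge2+2/K$, then $\nu\asymp b$ for all three losses.

### 3.2 Rates of convergence of the solution path

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold and that, for some $\epsilon>0$,*

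$$
\theta p\ge d^{\epsilon}\nu. \tag{3.1}
$$

*Let $\widehat{\mathbf A}^{(0)}$ be within distance one of a diffuse state, with probability tending to one.*

*(i) With probability tending to one, the following holds for all $s\ge1$ and all $k$. For some orthogonal $O$, every row of $\widehat A_k^{(s)}O-A_k$ has norm at most $d^{-\epsilon/2}$. Moreover, the path has a limit, and $\operatorname{dist}(\widehat{\mathbf A}^{(s)},\widehat{\mathbf A}^{(\infty)})\le d^{(1-\epsilon s)/2}$.*

*(ii) We have*

$$
\sup_{s\ge K/\epsilon}\frac1d\operatorname{dist}^2(\widehat{\mathbf A}^{(s)},\mathbf A)=O_P\left(\frac{b^2+\nu^2/d}{\theta^2p^2}\right).
$$

Since $M/b\le d^{1/\alpha}$, the term $\nu^2/d$ can be dropped unless $\beta=2$ and $\alpha<2$. With finite variance and strong factors, the rate is therefore $1/p$ for all three losses. This is the rate that BHLT obtain under sub-Gaussian errors. With fewer than four moments, their bound for the Huber minimiser is larger by a factor of order $d$.

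Each row of the least squares path also behaves like an infeasible regression on the true factors and the other loadings.

**Corollary 3.1.** *In Theorem 3.1, let $\beta=2$ and fix $s\ge2$ and $k$. There are an orthogonal $O$ and a matrix $H=I+o_P(1)$ such that, for each fixed $i$, row $i$ of $\widehat A_k^{(s)}O-A_kH$ equals row $i$ of*

$$
\frac1{\theta Tp_{-k}}\sum_tE_{k,t}B_{\mathbf A}F_{k,t}^\top\Sigma_k^{-1},
$$

*up to $o_P(b/(\theta p))$.*

If $\alpha>2$ and the variances are bounded away from zero, Lyapunov's theorem then gives asymptotic normality. The next theorem shows that the exponent in (3.1) cannot be improved.

**Theorem 3.2.** *(i) Suppose that Assumptions 1–4 hold, $\beta\in\{1,2\}$ and $\theta p\le d^{-\epsilon}\nu$. Take any starting value whose row norms are bounded and bounded away from zero. Then*

$$
\inf_{s\ge2}\min_k\big\|P_{\widehat A_k^{(s)}}-P_{A_k}\big\|\to1\quad\text{in probability}.
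$$

*(ii) Let all $r_k=1$ and let $p_1$ be even. There is $c>0$ such that, for every estimator, some model satisfying Assumptions 1–2 with fixed constants has*

$$
P\Big(\tfrac1d\operatorname{dist}^2(\widehat{\mathbf A},\mathbf A)\ge c\min\Big\{1,\frac{b^2}{\theta^2p^2}\Big\}\Big)\ge c .
$$

Part (i) applies even to a start at the true loadings, provided their rows are bounded away from zero. Part (ii), which adapts the argument of Devroye et al. (2016) for a mean, covers the remaining cases, in which $\nu\asymp b$.

Hence the logarithmic path is minimax optimal, and reaches the boundary of estimability, for every $\alpha>1$. The least squares path does both when $\alpha\ge2+2/K$. The Huber path has the minimax rate whenever (3.1) holds.

### 3.3 Global minimisers and initial estimators

**Theorem 3.3.** *Suppose that Assumptions 1–3 hold, and let $\widehat{\mathbf A}$ minimise $L$ over all states.*

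*(i) If $\theta\sqrt n\ge d^\epsilon\nu$, then $\max_k\|P_{\widehat A_k}-P_{A_k}\|\to0$ in probability.*

*(ii) If Assumption 4 holds and $\theta\sqrt n\le d^{-\epsilon}\nu$, then $\min_k\|P_{\widehat A_k}-P_{A_k}\|\to1$ in probability.*

Under Assumption 4, the path thus tolerates a value of $\theta$ smaller by the factor $p/\sqrt n\asymp d^{(K-1)/2}$. The theorem concerns the unconstrained problems from which the algorithms are derived. It does not conflict with the results of BHLT, which assume finite variance and strong factors.

**Theorem 3.4.** *Suppose that Assumptions 1–3 hold and $\theta=1$.*

*(i) If $\alpha>2$, the IE is at distance $o_P(1)$ from $\mathbf A$, and Theorem 3.1 applies to the path it starts.*

*(ii) If Assumption 4 holds, $\alpha<2$ and all $r_k=1$, then for each loss the path started at the IE satisfies $\sup_s\max_k|A_k^\top\widehat A_k^{(s)}|/p_k\to0$ in probability.*

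*(iii) Take an independent sample with the same loadings, satisfying Assumptions 1–2, and clip its entries to $[-\log d,\log d]$. The IE of the clipped sample is diffuse for every $\alpha>1$.*

For $\alpha<2$ we have $\nu\asymp d^{(K+\beta/2)/\alpha}$. Setting $\theta=1$ in the four theorems gives the table in Section 1.1.

## 4. Conclusion

For tensors with independent heavy-tailed errors, robustness depends on the starting value and on the order of the tensor, as well as on the loss. Between the boundaries of Theorems 3.1 and 3.3, the path from a diffuse start is consistent and the global minimiser is not. In that range, choosing among starting values by the smallest loss can discard the consistent solution.

We have not treated the critical exponents themselves, dependent errors, or dimensions of different orders. For weak factors, a diffuse start is assumed rather than constructed.

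## Appendix A. Preliminary lemmas

Assumptions 1–3 hold throughout. Put $\lambda=\theta\sqrt n$, $\eta=\nu/(\theta p)$ and $w_t=w(\|\mathcal E_t\|_F)$. We index the errors by a single letter $j$. An error is *large* if $|e_j|>b$, and $\mathcal E^\circ$ is the array with the large errors set to zero.

Assumption 2 gives

$$
P(|e|>b)\lesssim\frac1p,\qquad E[e^2;|e|\le b]\lesssim\frac{b^2}p,\qquad E[|e|;|e|>b]\lesssim\frac bp. \tag{A.1}
$$

Every slice has $\asymp p$ entries. Hence, if coefficients $z_j$ are independent of the errors in a slice $\sigma$, Bernstein's inequality gives, with probability at least $1-d^{-10}$,

$$
\Big|\sum_{j\in\sigma}z_je_j^\circ\Big|\lesssim b\log d\,\max_j|z_j|. \tag{A.2}
$$

For nonrandom vectors $v_j$ of norm at most one,

$$
\Big\|\sum_je_jv_j\Big\|=O_P\big(n^{1/\min(\alpha,2)}\big). \tag{A.3}
$$

For $\alpha\ge2$ this is a variance calculation. For $\alpha<2$, truncate at $xM$. This changes the array with probability $O(x^{-\alpha})$, and for fixed $x$ the truncated sum has second moment $O(M^2)$.

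We also use the Davis–Kahan theorem in the following form. Let $Y=S+N$, where $S$ has the column space of $A_k$ and smallest nonzero singular value $s_*\ge4\|N\|$. Let $D$ be $\sqrt{p_k}$ times the $r_k$ leading left singular vectors of $Y$. Then

$$
\operatorname{dist}(D,A_k)\lesssim s_*^{-2}\|(I-P_{A_k})YY^\top A_k\|_F\le s_*^{-2}\|NY^\top A_k\|_F. \tag{A.4}
$$

For an array $\mathcal Z$ of order $K+1$, define

$$
\|\mathcal Z\|_\diamond=\sup|\langle\mathcal Z,x_1\otimes\dots\otimes x_{K+1}\rangle| .
$$

The supremum is over vectors with entries in $[-1,1]$, at least two of which have Euclidean norm at most one. We call these two the *Euclidean modes*. Multiplying slices by numbers in $[-1,1]$ does not increase this norm.

**Lemma A.1.** *With probability tending to one:*

*(i) every slice $\sigma$ satisfies $\sum_{j\in\sigma}\min(1,e_j^2/b^2)\lesssim\log d$, and $\max_j|e_j|\le M\log d$;*

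*(ii) the eigenvalues of $T^{-1}\sum_tw_tF_{k,t}F_{k,t}^\top$ are bounded away from zero;*

*(iii) $\|\mathcal E^\circ\|_\diamond\preceq b$.*

*Proof.* Part (i) follows from (A.1), Bernstein's inequality and a union bound.

For (ii), truncation at $xb$ and Markov's inequality give $P(\|\mathcal E_t\|_F>xb)\lesssim x^{-\min(\alpha,2)}$. For a large constant $x$, such periods form an arbitrarily small fraction of the sample, by Hoeffding's inequality. The other periods have $w_t\gtrsim1$, and the factors are bounded.

For (iii), the entries of $E\mathcal E^\circ$ are $O(b/p)$, so $\|E\mathcal E^\circ\|_\diamond\lesssim b$. Put $\xi_j=e_j^\circ-Ee_j^\circ$.

Let $x$ be a unit vector with ordered absolute entries $x_i^*$. It is a combination of normalised $\{0,\pm1\}$-vectors whose coefficients sum to $\sum_ix_i^*(\sqrt i-\sqrt{i-1})\lesssim\sqrt{\log d}$. In the other modes we may take sign vectors. It therefore suffices to fix supports $I,J$ in the Euclidean modes, with $|I|\ge|J|$, and signs in all modes, and to show that the signed sum of the $\xi_j$ over the resulting block is $\preceq q$, where $q=b\sqrt{|I||J|}$.

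By (A.1), the total variance in the block is $O(q^2/d)$. Consequently $\sum_jE[|\xi_j|;|\xi_j|>q/d]\lesssim q$. We split the terms into three ranges.

* For $|\xi_j|\le q/d$, Bernstein's inequality bounds the signed sum by $O(q)$, with failure probability $e^{-cd}$ for any prescribed $c$. There are at most $3^{(K+1)d}$ choices of supports and signs.
* For $q/d<|\xi_j|\le q/|I|$, the sum of absolute values is $O(q\log d)$, with failure probability $d^{-12|I|}$. It does not depend on the signs, and there are at most $d^{2|I|}$ pairs $I,J$ with a given $|I|$.
* For $|\xi_j|>q/|I|$, apply (i) to the $|J|$ slices that contain the block. The sum of absolute values is at most $(|I|/q)\sum_j\xi_j^2\preceq|I||J|b^2/q=q$. ∎

From now on we work on this event. Each slice has $O(\log d)$ large errors, and $\|\mathcal E_t\|_F\preceq b+M$.

Let $\mathcal E'$ be obtained from $\mathcal E$ by setting any slices and any large errors to zero. For weights $\omega_t\in[0,1]$, let $\sqrt\omega\,\mathcal E'$ have time slices $\sqrt{\omega_t}\,\mathcal E_t'$. Then

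$$
\|\sqrt\omega\,\mathcal E'\|_\diamond\preceq b+\max_t\sqrt{\omega_t}\,\|\mathcal E_t'\|_{\max}. \tag{A.5}
$$

Indeed, Lemma A.1(iii) handles the small errors. If $x,y$ are the vectors in the Euclidean modes, the sum of $|x_i||y_{i'}|$ over the positions of the large errors is $O(\log d)$, by Cauchy–Schwarz. In particular, the norm in (A.5) is $\preceq\nu$ whenever $\omega_t\preceq w(\|\mathcal E_t'\|_F)$.

Now let $\mathcal X_t'$ be the data with errors $\mathcal E_t'$, and suppose that at least one $C_l$ has entries $\preceq1$. Apply (A.5) to period $t$ alone, with time and a mode other than $l$ as the Euclidean modes. This is possible because $K\ge2$, and it gives $\|\Pi_{\mathbf C}\mathcal E_t'\|_F\preceq d^{-1/2}(b+\|\mathcal E_t'\|_F)$. The signal in one period has norm $O(\sqrt p)=O(b)$. Therefore

$$
\max\{\tau,\|\mathcal X_t'-\Pi_{\mathbf C}\mathcal X_t'\|_F\}\asymp\max\{b,\|\mathcal E_t'\|_F\}. \tag{A.6}
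$$

Lemmas A.2–A.4 assume (3.1), that is, $\eta\le d^{-\epsilon}$. An *input* consists of a state, a threshold in $[c_0b,b/c_0]$, and the errors $\mathcal E$ with at most one slice set to zero. It is *regular* if all rows of each $C_l$ have norm at most $2(\log d)^2$, and the singular values of each $A_l^\top C_l/p_l$ are at least $c_0/2$.

For an update of mode $k$ from a regular input, let $D$ be the output and put

$$
Y_t=\frac{\sqrt{\omega_t}\,X_{k,t}B_{\mathbf C}}{\theta p},\qquad Y=(Y_1|\cdots|Y_T)=S+N,\qquad G=Y^\top D,\qquad G_t=Y_t^\top D .
$$

Here $S$ and $N$ are the signal and error parts. By (A.6) and Lemma A.1(ii), the $r_k$ nonzero singular values of $S$ are $\asymp1$. By (A.5) and (A.4),

$$
\|(I-P_D)Y\|\le\|N\|\preceq\eta,\qquad\operatorname{dist}(D,A_k)\preceq\eta\sqrt d. \tag{A.7}
$$

The eigenvalues of $\Lambda=G^\top G/p_k$ are $\asymp1$, and for some $r_k\times r_k$ matrix $H$,

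$$
D=YG\Lambda^{-1}=A_kH+NG\Lambda^{-1}. \tag{A.8}
$$

The *size* of the update is the maximum of $1$, the row norms of $D$, and the numbers $\|G_t\|_F$. Note that $\|S_t^\top D\|_F\lesssim1$ always.

**Lemma A.2.** *Consider updates of mode $k$ from two regular inputs whose states are at distance $h$. One uses the full array $\mathcal E$. The other, marked by a tilde, has size at most $\mu$.*

*(i) If they have the same errors and threshold, then $\operatorname{dist}(D,\widetilde D)\preceq\eta\mu h$.*

*(ii) If $|\tau-\widetilde\tau|\le b/d$, then*

$$
\operatorname{dist}(D,\widetilde D)\preceq\eta\mu(1+h)+\|W\widetilde G\|_F+\|W^\top\widetilde D\|_F,
$$

*where $W$ has blocks $W_t=\sqrt{\omega_t}(E_{k,t}-\widetilde E_{k,t})B_{\widetilde{\mathbf C}}/(\theta p)$.*

*Proof.* Choose bases with $\|C_l-\widetilde C_l\|_F\le h$ for all $l$.

We first compare the weights. Since $\|\Pi_{\mathbf C}-\Pi_{\widetilde{\mathbf C}}\|\lesssim h/\sqrt d$, the two residual norms differ by at most $O(h/\sqrt d)\max\{b,\|\mathcal E_t\|_F\}+\|\mathcal E_t-\widetilde{\mathcal E}_t\|_F$. By (A.6), the numbers $\delta_t=(\omega_t/\widetilde\omega_t)^{1/2}-1$ are bounded, and

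$$
|\delta_t|\lesssim h/\sqrt d+|\tau-\widetilde\tau|/b+\min\{1,\|\mathcal E_t-\widetilde{\mathcal E}_t\|_F/b\}.
$$

Thus $\|\delta\|\lesssim h$ in case (i). In case (ii), Lemma A.1(i) gives $\|\delta\|\preceq1+h$.

Let $Q=I-P_D$ and $\Delta=Y-\widetilde Y$. Then

$$
Q\widetilde D\widetilde\Lambda=QYY^\top Q\widetilde D-Q\Delta\widetilde G-QY\Delta^\top\widetilde D .
$$

By (A.7), the first term on the right can be absorbed on the left. Hence

$$
\operatorname{dist}(D,\widetilde D)\le\sqrt2\,\|Q\widetilde D\|_F\preceq\|Q\Delta\widetilde G\|_F+\eta\|\Delta^\top\widetilde D\|_F. \tag{A.9}
$$

Decompose

$$
\Delta_t=\frac{\sqrt{\omega_t}\,X_{k,t}(B_{\mathbf C}-B_{\widetilde{\mathbf C}})}{\theta p}+\delta_t\widetilde Y_t+W_t .
$$

The signal part of the first term has spectral norm $O(h/\sqrt d)$, and its columns lie in the span of $A_k$. Also $\|QP_{A_k}\|\preceq\eta$ and $\|\widetilde G\|_F+\|\widetilde D\|_F\lesssim\sqrt d$. So this part contributes $\preceq\eta h$ to (A.9).

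For the error part, write $B_{\mathbf C}-B_{\widetilde{\mathbf C}}$ as a sum of $K-1$ Kronecker products, each containing one difference $C_l-\widetilde C_l$. Apply (A.5) with Euclidean modes $l$ and $k$ to the product with $\widetilde G$, and with $l$ and time to the product with $\widetilde D$. Both products are $\preceq\eta\mu h$.

The second term contributes $\preceq\eta\mu\|\delta\|$, because $\|Q\widetilde Y\|\preceq\eta$ and $\sum_t\delta_t^2\|\widetilde G_t\|_F^2\le\mu^2\|\delta\|^2$. Finally, $W=0$ in case (i). ∎

**Lemma A.3.** *Under the conditions of Theorem 3.1, with probability tending to one, each update in the first $d$ sweeps has a regular input and bounded size. Moreover $\max_t\|N_t^\top D\|_F\preceq\eta$ and, in a suitable basis, every row of $D-A_k$ has norm $\preceq\eta$. The same holds for an update of any mode applied to $\mathbf A$.*

*Proof.* Take a grid of mesh $b/d$ in $[c_0b,b/c_0]$. For each grid point and each slice $\sigma$, define an auxiliary run. It starts at the diffuse state, uses the grid point as its threshold, and has the errors in $\sigma$ set to zero. It is therefore independent of those errors.

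Below we apply (A.2) to $O(d)$ arrays of coefficients for each update of each auxiliary run. This makes $O(d^4)$ applications, so we may assume that all of them hold. We then retain the grid point nearest to $\tau$, and mark the auxiliary runs by a superscript $\sigma$.

We show by induction that all runs have regular inputs, and that each auxiliary state is within distance one of the actual state. This holds at the start. Suppose that it holds before an update of mode $k$. Let $\mu$ be the largest size of this update over all runs, including the actual one, and put $h_1=\max_\sigma\operatorname{dist}(D,D^\sigma)$.

*Step 1: $h_1\preceq\eta\mu$.* Apply Lemma A.2(ii) with $\sigma=(l,i)$. The array defining $W$ is supported on $\sigma$, so mode $l$ can serve as a Euclidean mode. By (A.5), $\|WG^\sigma\|_F\preceq\eta\mu$ unless $l=k$, and $\|W^\top D^\sigma\|_F\preceq\eta\mu$ unless $l$ is time.

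In the two exceptional cases, the matrix has boundedly many nonzero entries. Each has the form

$$
\frac1{\theta p}\sum_{j\in\sigma}\sqrt{\omega_{t(j)}}\,z_je_j,\qquad |z_j|\preceq\mu ,
$$

where $t(j)$ is the period of entry $j$, and $z$ is a product of vectors computed from the run $\sigma$. The $O(\log d)$ large errors contribute $\preceq\eta\mu$.

For the small errors, if $l$ is time, the weight is a common factor and (A.2) applies. If $l=k$, write $\sqrt{\omega_t}=\sqrt{\omega_t^\sigma}+\delta_t\sqrt{\omega_t^\sigma}$. The first part is covered by (A.2). The second is $\preceq\eta\mu\|\delta\|\preceq\eta\mu$ by Lemma A.1(iii), with Euclidean modes $k$ and time.

*Step 2: the rows of the output.* Choose bases with $\|D-A_k\|_F\preceq\eta\sqrt d$ and $\|D^\sigma-D\|_F\le h_1$. By (A.7) and (A.8), $\|H^\sigma-I\|\preceq\eta+h_1$. For $\sigma=(k,i)$, row $i$ of $N^\sigma$ vanishes, so row $i$ of $D^\sigma$ equals row $i$ of $A_kH^\sigma$. Hence every row of $D-A_k$ has norm $\preceq\eta+h_1\preceq\eta\mu$. The same then holds for each $D^\sigma-A_k$.

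*Step 3: the blocks $G_t$.* Fix a run and a period $t$. In $N_t^\top D$, replace the loadings and the output by those of the run that omits time slice $t$. In suitable bases, the loadings change by at most $2$ and the output by at most $2h_1$. Make the replacements one mode at a time, and apply (A.5) with that mode and time as the Euclidean modes. The total change is $\preceq\eta(\mu+h_1)$.

After the replacement, the coefficients of the errors are independent of period $t$, apart from the common factor $\sqrt{\omega_t}\le1$. So (A.2) and the bound for large errors give $\|N_t^\top D\|_F\preceq\eta\mu$ in every run.

Steps 2 and 3 show that $\mu\le c+(\log d)^c\eta\mu$, so $\mu\lesssim1$. Consequently $h_1\preceq\eta$, and by (A.7) the new states are regular. This closes the induction, with constants that do not depend on the number of updates. The last assertion follows because $\mathbf A$ is diffuse and the order of the modes played no role. ∎

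**Lemma A.4.** *The output $\overline D_k$ of the update of mode $k$ applied to $\mathbf A$ satisfies $\operatorname{dist}(\overline D_k,A_k)=O_P\big((b\sqrt d+\nu)/(\theta p)\big)$.*

*Proof.* Here $S_t^\top A_k=\sqrt{\omega_t}F_{k,t}^\top$. Define

$$
V=\sum_tw_tE_{k,t}B_{\mathbf A}F_{k,t}^\top,\qquad Z^2=\sum_tw_t\|A_k^\top E_{k,t}B_{\mathbf A}\|_F^2 .
$$

By (A.6),

$$
|\omega_t/w_t-1|\lesssim\frac{\|\Pi_{\mathbf A}\mathcal E_t\|_F}{\max\{b,\|\mathcal E_t\|_F\}}\lesssim\frac{\sqrt{w_t}\,\|\Pi_{\mathbf A}\mathcal E_t\|_F}b .
$$

The vector of these numbers has norm $O(Z/p)$. So, by (A.5), replacing $\omega_t$ by $w_t$ changes $NS^\top A_k$ by $\preceq\eta Z/p$. Now (A.4) gives

$$
\theta p\,\operatorname{dist}(\overline D_k,A_k)\lesssim\|V\|_F+(\log d)^c\eta Z .
$$

We first bound $Z$. By (A.2) and Lemma A.1(i), $Z^2\preceq db^2+b^{2-\beta}\sum_{j\text{ large}}|e_j|^\beta$. Restricted to $|e_j|\le M\log d$, the last sum has expectation $\preceq n(b^{\beta-\alpha}+M^{\beta-\alpha})\le db^\beta+M^\beta$. Hence $Z\preceq b\sqrt d+\nu$ with probability tending to one.

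For $\beta=2$, (A.3) gives $\|V\|_F=O_P(b\sqrt d+\nu)$.

For $\beta\le1$, regard $V=\sum_tV_t$ as a function of a nonrandom $\tau\in[c_0b,b/c_0]$. Both $w_t$ and $\tau\,\partial_\tau w_t$ are $O(\min\{1,b/\|\mathcal E_t\|_F\})$. If $m_t$ is the number of large errors in period $t$, then

$$
\|V_t\|_F+\tau\|\partial_\tau V_t\|_F\lesssim\|E_{k,t}^\circ B_{\mathbf A}\|_F+bm_t .
$$

By (A.1), the right side has second moment $O(b^2)$. Independence over $t$ and integration over $\tau$ give $E\sup_\tau\|V-EV\|_F\lesssim b\sqrt d$.

It remains to bound $EV$. Setting one error $e$ of period $t$ to zero changes $w_t$ by $O(\min\{1,e^2/b^2\})$ and makes it independent of $e$. Since $Ee=0$, (A.1) gives $|E(w_te)|\lesssim b/p$. So each entry of $EV$ is $O(b)$, uniformly in $\tau$, and $\|EV\|_F\lesssim b\sqrt d$. ∎

For the converse results, define the *gain* $\Gamma(\mathbf C)=\sum_t\phi(\|\mathcal X_t\|_F^2)-L(\mathbf C)$. Let $\omega_t$ be the weights at $\mathbf C$. Concavity of $\phi$ gives

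$$
\sum_tw(\|\mathcal X_t\|_F)\|\Pi_{\mathbf C}\mathcal X_t\|_F^2\le\Gamma(\mathbf C)\le\sum_t\omega_t\|\Pi_{\mathbf C}\mathcal X_t\|_F^2, \tag{A.10}
$$

and also $\Gamma(\mathbf C')-\Gamma(\mathbf C)\ge\sum_t\omega_t(\|\Pi_{\mathbf C'}\mathcal X_t\|_F^2-\|\Pi_{\mathbf C}\mathcal X_t\|_F^2)$. Thus updates never decrease the gain. At a global minimiser of $L$, each $C_k$ spans a leading eigenspace of its own update matrix.

**Lemma A.5.** *Let $\mathbf C$ be any state, and put $\kappa=\|B_{\mathbf A}^\top B_{\mathbf C}\|/p_{-k}\le1$. Suppose that $\Gamma(\mathbf C)\succeq\nu^2$, and that $\lambda\kappa\le d^{-\gamma}\nu$ for some $\gamma>0$. Then every leading unit eigenvector $u$ of the update matrix of mode $k$ satisfies $\|P_{A_k}u\|\preceq d^{-1/2}$.*

*Proof.* Rescale $Y=S+N$ so that $Y_t=\sqrt{\omega_t}X_{k,t}B_{\mathbf C}/\sqrt{p_{-k}}$. Put $\varsigma=\|Y\|$ and $U=A_k/\sqrt{p_k}$. Since $\sum_t\omega_t\|\Pi_{\mathbf C}\mathcal X_t\|_F^2\le r_k\varsigma^2$, (A.10) gives $\varsigma\succeq\nu$. Furthermore,

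$$
\omega_t\|\mathcal X_t\|_F^2=\omega_t\|\mathcal X_t-\Pi_{\mathbf C}\mathcal X_t\|_F^2+\omega_t\|\Pi_{\mathbf C}\mathcal X_t\|_F^2\preceq\nu^2+\varsigma^2 .
$$

By (A.5), $\|\sqrt\omega\,\mathcal E\|_\diamond\preceq\varsigma$.

The entries of $U$ are $O(d^{-1/2})$, and those of $S^\top U$ are $O(\lambda\kappa d^{-1/2})$. Any cross-sectional mode other than $k$ is contracted with unit vectors, so it can serve as a Euclidean mode. Hence

$$
\|N^\top U\|\preceq\varsigma d^{-1/2},\qquad\|NS^\top U\|\preceq\varsigma^2d^{-1/2},\qquad\|S\|\le\varsigma/2 .
$$

The claim follows from the identity

$$
\varsigma^2U^\top u=U^\top SS^\top UU^\top u+U^\top SN^\top u+U^\top NY^\top u. \tag{A.11}
$$

∎

## Appendix B. Proofs

**Proof of Theorem 3.1.** Let $h_s=\operatorname{dist}(\widehat{\mathbf A}^{(s+1)},\widehat{\mathbf A}^{(s)})$, so that $h_0\lesssim\sqrt d$. Compare sweeps $s$ and $s+1$ update by update. As long as the inputs are regular and the updates in sweep $s$ have bounded size, Lemma A.2(i) gives

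$$
h_s\le\rho h_{s-1},\qquad\rho=d^{-2\epsilon/3}.
$$

Lemma A.3 ensures this for $s<d$.

For later sweeps we continue by induction. The bounds already obtained keep each state within distance $O(\rho^{d-1}\sqrt d)$ of its counterpart in sweep $d$. So it is regular and has bounded rows. By (A.6) and the replacement argument in Step 3 of Lemma A.3, the blocks $G_t$ also remain bounded, with a constant independent of $s$. The contraction therefore holds for all $s$. Summing it, and using the row bound of Lemma A.3, proves (i).

For (ii), put $z=\max_k\operatorname{dist}(\overline D_k,A_k)$. By Lemmas A.2(i) and A.3, an update from a state at distance $h$ from $\mathbf A$ has output within $\rho h$ of $\overline D_k$. Induction gives

$$
\operatorname{dist}(\widehat{\mathbf A}^{(s)},\mathbf A)\le2z+O(\rho^s\sqrt d).
$$

For $s\ge K/\epsilon$ we have $\rho^s\le d^{-K/2}\le b/(\theta p)$. Lemma A.4 completes the proof. ∎

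**Proof of Corollary 3.1.** We use (A.8). In bases aligned with $\mathbf A$, Lemma A.3 gives $H=I+o(1)$, $\max_t\|G_t-F_{k,t}^\top\|_F\preceq\eta$ and $\Lambda=T\Sigma_k/p_k+o(1)$. It remains to show that row $i$ of

$$
\sum_tE_{k,t}\big(B_{\mathbf C}G_t-B_{\mathbf A}F_{k,t}^\top\big) \tag{B.1}
$$

is $o_P(b)$.

Let $\sigma=(k,i)$. With probability tending to one, the errors in this slice are at most $b\log d$ in absolute value. By (A.5), the slice then has $\diamond$-norm $\preceq b$.

Align the auxiliary run $\sigma$ with $\mathbf A$, and the actual run with the auxiliary one. This changes the bases of the actual run by rotations within $\preceq\eta$ of the identity, which does not affect the claim. Since $s\ge2$, the two inputs are at distance $\preceq\eta$. The bounds in the proofs of Lemmas A.2 and A.3, now with $\delta=0$, give

$$
\|G-G^\sigma\|_F\le\|\Delta^\top D^\sigma\|_F+\|Y\|h_1\preceq\eta .
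$$

So replacing $(\mathbf C,G)$ by $(\mathbf C^\sigma,G^\sigma)$ changes row $i$ of (B.1) by $\preceq\eta b$. The new coefficients are independent of the slice and are uniformly $\preceq\eta$. By (A.2) and the bound for large errors, the resulting row is $\preceq\eta b$. ∎

**The largest errors.** The converse results use the following facts, which hold under Assumption 4 with probability tending to one.

The largest absolute error is at least $M/\log d$. Fix $\gamma>0$ so small that $\alpha\gamma<1/4$ and $Md^{-\gamma}>b$, and let $\mathcal D=\{j:|e_j|>Md^{-\gamma}\}$. No two elements of $\mathcal D$ share a slice, since the expected number of such pairs is $O(d^{2\alpha\gamma-1})$.

For $j\in\mathcal D$, put $\nu_j=\sqrt{w_{t(j)}}\,|e_j|$. Then $\max_j\nu_j\succeq\nu$ and $\nu_j\lesssim b(|e_j|/b)^{\beta/2}$. If $\beta>0$, Markov's inequality shows that, for each fixed $c$, the number of $j$ with $\nu_j\ge\nu/(\log d)^c$ is $\preceq1$.

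**Proof of Theorem 3.2.** (i) During the first sweep, each input has a mode with bounded entries. So $\omega_t\asymp w_t\asymp w(\|\mathcal X_t\|_F)$ by (A.6). The signal has $\diamond$-norm $O(\theta p)$. By (A.5), the weighted data without the errors in $\mathcal D$ therefore have $\diamond$-norm at most $\nu d^{-c}$, for some $c>0$.

Let $U_l=\widehat A_l^{(1)}/\sqrt{p_l}$, and let $u_{l,j}$ be its row at the $l$th index of $j$. Put $\pi_{k,j}=\prod_{l\le k}\|u_{l,j}\|^2$. We claim that $\max_{j\in\mathcal D}\nu_j^2\pi_{k,j}\succeq\nu^2$ for $0\le k\le K$. This is true for $k=0$.

Suppose that it holds for $k-1$. Form the weighted matrix $Y$ for the update of mode $k$, using $U_l$ for $l<k$ and the starting values for $l>k$. The elements of $\mathcal D$ lie in different periods, and $j$ contributes a block of norm $\asymp\nu_j\pi_{k-1,j}^{1/2}$. The rest of $Y$ has norm $O(\nu d^{-c})$. Hence $\|U_k^\top Y\|=\|Y\|\succeq\nu$, and therefore

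$$
\sum_{j\in\mathcal D}\nu_j^2\pi_{k,j}\succeq\nu^2 .
$$

The elements of $\mathcal D$ have distinct first indices, so $\sum_j\pi_{k,j}\le r_1$. For a large $c'$, the terms with $\nu_j<\nu/(\log d)^{c'}$ thus contribute at most half of the sum. The number of other terms is $\preceq1$, which proves the claim.

At $k=K$, the bound $\|U_K^\top Y\|\succeq\nu$ and (A.10) give $\Gamma(\widehat{\mathbf A}^{(1)})\succeq\nu^2$. The gain never decreases, and $\lambda\lesssim\theta p\le d^{-\epsilon}\nu$. So Lemma A.5 applies to every later update. Each estimated space then contains a unit vector whose projection on the true space tends to zero, uniformly in $s$.

(ii) Take $\mathcal F_t=1$ and $A_k=\mathbf 1$ for $k\ge2$. For $z\in\{\pm1\}^{p_1/2}$ and a small $c$, take

$$
A_1=\sqrt{1-\varepsilon^2}\,\mathbf 1+\varepsilon\,(z^\top,-z^\top)^\top,\qquad\varepsilon=c\min\{1,b/(\theta p)\}.
$$

If $\alpha\ge2$, use Gaussian errors with a fixed variance. Changing one sign $z_i$ gives Kullback–Leibler divergence $O(p\theta^2\varepsilon^2)=O(c^2)$.

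If $\alpha<2$, let the errors in a slice with perturbation $\pm\varepsilon$ be $\pm\theta\varepsilon(p\zeta-1)$, where the $\zeta$ are independent Bernoulli variables with mean $1/p$. These satisfy Assumption 2, because $\theta\varepsilon p\le cb$ and $b^{-\alpha}=1/p$. With probability bounded away from zero, all the $\zeta$ in the two slices that carry $z_i$ vanish. On that event the data do not depend on $z_i$.

In both cases, the total variation distance between neighbouring sign vectors is bounded away from one. By Assouad's lemma, any estimator of $z$ has, for some $z$, an expected fraction of wrong signs bounded away from zero. This fraction is at most one, so it exceeds a positive constant with probability bounded away from zero. The squared distance between two candidates is $8\varepsilon^2$ times their Hamming distance. Rounding $\widehat A_1$ to the nearest candidate gives the result. ∎

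**Proof of Theorem 3.3.** (i) Let $v_t$ and $v_t^0$ be the squared residual norms at $\widehat{\mathbf A}$ and $\mathbf A$. Let $\omega_t$ be the slope of $\phi$ between them. By concavity and (A.6),

$$
w_t\lesssim w(\|\mathcal X_t\|_F)\le\omega_t\le\phi(v_t^0)/v_t^0\preceq w_t ,
$$

where the ratio is read as $1$ if $v_t^0=0$.

Write $\|\mathcal Z\|_\omega^2=\sum_t\omega_t\|\mathcal Z_t\|_F^2$, and let $\mathcal S$ be the signal. Minimality gives $\|\Pi_{\widehat{\mathbf A}}\mathcal X\|_\omega\ge\|\Pi_{\mathbf A}\mathcal X\|_\omega$. By (A.5), $\|\Pi_{\mathbf C}\mathcal E\|_\omega\preceq\nu$ for every state $\mathbf C$. Together with Lemma A.1(ii), this yields

$$
\lambda^2\|P_{\widehat A_k}-P_{A_k}\|^2\lesssim\|\mathcal S\|_\omega^2-\|\Pi_{\widehat{\mathbf A}}\mathcal S\|_\omega^2\preceq\lambda\nu ,
$$

which proves (i).

(ii) Take a state whose spaces contain the coordinate vectors of the largest error. By (A.10), its gain is $\succeq M^2(b/M)^{2-\beta}=\nu^2$. The minimiser has at least this gain, and each of its spaces contains a leading eigenvector of the corresponding update matrix. Now apply Lemma A.5. ∎

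**Proof of Theorem 3.4.** In this proof, $Y=(X_{k,1}|\cdots|X_{k,T})=S+N$. The nonzero singular values of $S$ are $\asymp\sqrt n$. We use the matrix Bernstein inequality (Tropp, 2012) in the following form. A matrix of this shape, with independent centred entries bounded by $a$ and variances at most $v$, has norm $\preceq\sqrt{vp}+a$ with probability tending to one.

(i) Truncate the errors at $M\log d$. The means of the truncated errors have absolute sum $O(M)$, so $\|N\|\preceq\sqrt p+M$. This is smaller than $\sqrt n$ by a power of $d$. By (A.3), $\|NS^\top A_k\|_F=O_P(d\sqrt n)$ and $\|N^\top A_k\|_F=O_P(\sqrt n)$. By (A.4), the distance of the IE from $\mathbf A$ is $O_P((d+\|N\|)/\sqrt n)=o_P(1)$. Finally, $\mathbf A$ is diffuse and $\nu\le\sqrt n\lesssim pd^{-1/2}$, so (3.1) holds.

(ii) After the errors in $\mathcal D$ are removed, the data have squared Frobenius norm $O_P(n+M^2d^{-\gamma(2-\alpha)})$. This is smaller than $M^2$ by a power of $d$. The unfolding of the removed part has singular values $|e_j|$, $j\in\mathcal D$, and its singular vectors are coordinate vectors.

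The ratio of the two largest absolute errors has a continuous limit law, so their difference is $\succeq M$ with probability tending to one. By Davis–Kahan, in each mode the normalised IE converges, up to sign, to the coordinate vector of the largest error. By (A.10), its gain is $\succeq\nu^2$.

With $U=A_k/\sqrt{p_k}$, (A.3) gives $\|N^\top U\|=O_P(M/\sqrt d)$ and $\|NS^\top U\|=O_P(M\sqrt d)$. Since $\|Y\|\succeq M$, the identity (A.11) shows that the normalised inner product of the IE with $A_k$ is $\preceq d^{-1/2}$.

While this bound holds in every mode, $\lambda\kappa\preceq\sqrt n\,d^{-(K-1)/2}\le d$, whereas $\nu\ge b\gtrsim d^{2/\alpha}$. Lemma A.5 therefore gives the same bound after the next update. The logarithmic factor in that lemma depends only on the lower bound for the gain, which persists along the path. The claim follows by induction.

(iii) Each clipped observation differs from its signal by a variable that is $O(\log d)$ and has mean $O((\log d)^{1-\alpha})$. By matrix Bernstein, the unfolded perturbation has norm $o_P(\sqrt n)$, so the IE of the clipped sample is consistent. Each row of the clipped unfolding has norm at most $\sqrt{n/p_k}\,\log d$, and its $r_k$th singular value is $\gtrsim\sqrt n$. Hence the rows of the IE have norm $O(\log d)$, and the IE is diffuse. ∎
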